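# Every obtuse angle destroys global convergence of the semismooth Newton method for polyhedral $H^1$-projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The full-step semismooth Newton method is studied for the Moreau–Yosida regularized $H^1$-projection onto functions with values in a convex polyhedron, with one penalty term per facet. It is shown to converge for all domains, data, penalty parameters and starting points if and only if no dihedral angle of the polyhedron is obtuse. The convergence proof also covers the iteration of Adam, Hintermüller and Surowiec for the Gibbs simplex. The main result is the converse. For every obtuse angle, however close to a right angle, and every sufficiently large penalty parameter, a smooth datum on the unit cube is constructed for which the method cycles. For nearly right-angled wedges, the length of the cycle is optimal up to a logarithmic factor. The failure persists when the method is started exactly on the regularization path, provided that the parameter is increased by a sufficiently large factor.

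## 1 Introduction

Gradient methods for multiphase field models repeatedly project a vector-valued function onto a pointwise constraint in a Sobolev norm. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $V:=H^1(\Omega)$, $\mathbb V:=V^n$ and $\varphi\in\mathbb V$. The projection problem reads

$$\min\Big\{\tfrac12\|u-\varphi\|_{\mathbb V}^2\ \text{ over } u\in\mathbb V\ \Big|\ u(x)\in K \text{ a.e.}\Big\},\tag{P}$$

where

$$K:=\{y\in\mathbb R^n\mid a_i\cdot y\ge b_i,\ i=1,\dots,m\}.$$

We assume that $K$ has non-empty interior and that no inequality is redundant, so that the inequalities correspond to the facets $F_i$ of $K$. Two facets are *adjacent* if they meet in a face of dimension $n-2$. Their dihedral angle is obtuse if and only if $a_i\cdot a_j>0$.

The Moreau–Yosida regularization of (P) with parameter $\gamma>0$ is

$$\min_{u\in\mathbb V}\ \tfrac12\|u-\varphi\|_{\mathbb V}^2+\gamma\beta(u),\qquad \beta(u):=\frac12\sum_i\int_\Omega(b_i-a_i\cdot u)_+^2\,dx.\tag{P$_\gamma$}$$

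We denote its unique solution by $\bar u^\gamma$. Let $A=-\Delta+1:V\to V^*$ be the Riesz map, acting componentwise on $\mathbb V$. The semismooth Newton iteration for (P$_\gamma$) is

$$A(u^{k+1}-\varphi)=\gamma\sum_i\chi_i^k\,(b_i-a_i\cdot u^{k+1})\,a_i,\qquad \chi_i^k:=I_{\{a_i\cdot u^k<b_i\}}.\tag{1}$$

Adam, Hintermüller and Surowiec [1] developed this method for the Gibbs simplex $\{y\ge0,\ \mathbf 1^\top y=1\}$ and combined it with a path-following rule for $\gamma$ based on [9]. They penalize the equality constraint as well. Their iteration [1, (16)] is (1) with $a_i=e_i$ and $b_i=0$ for $i=1,\dots,n$, together with one additional index,

$$a_0=-\mathbf 1,\qquad b_0=-1,\qquad \chi_0^k\equiv1.\tag{2}$$

The convergence theory invoked in [1] is local, and the authors point out that their sensitivity analysis carries over to similar constraint sets. This raises two questions. Does the Newton iteration converge globally for the Gibbs simplex? If so, for which other constraint sets?

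We answer both. Iteration (1) converges for all $\Omega$, $\varphi$, $\gamma$ and $u^0$ exactly when $K$ has no obtuse dihedral angle (Corollary 3.6). The iteration of [1] also always converges (Theorem 2.3).

Most of the work goes into necessity. Given an angle $\pi/2+\arcsin c$ with any $c\in(0,1)$, and a sufficiently large $\gamma$, we construct a smooth $\varphi$ on $(0,1)^d$, depending on $\gamma$, for which the iteration fails from every feasible starting point (Theorem 3.1). The cycle has length $O(c^{-1}\log(1/c))$ as $c\downarrow0$, and on a wedge no cycle can be shorter than $1+1/c$. A right-angled wedge gives two independent scalar obstacle problems. Thus an arbitrarily weak coupling of the wrong sign is enough to lose global convergence.

The closest positive results are the global convergence theorems for M-matrices [8] and for the regularized scalar obstacle problem [10]. In [8], convergence is also shown to survive sufficiently small perturbations of a given M-matrix. Our example shows that this stability is lost in function space under the coupling just described. A locally convergent active set method for discretized multiphase problems is given in [3], and mesh dependence for box constraints is analyzed in [12]. Our sufficiency proof is the classical monotonicity argument for policy iteration [4], applied to a cooperative system of the kind found in optimal switching [13]. The substitution leading to that system is a function space version of the hidden Z-matrix structure of [11].

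Finite-dimensional cycles are known for P-matrices [2], for strictly convex quadratic programs [7] and for policy iteration in Markov games [14]. In these examples the matrix is chosen to produce the cycle. Here the operator, the domain and the polyhedron are prescribed, and only the datum is free. To our knowledge, neither such cycles nor the resulting characterization have been obtained before.

Section 2 treats non-obtuse constraints, and Section 3 contains the construction. Its consequences for path-following are drawn in Section 4. Two variants of the Gibbs simplex are examined in Section 5.

## 2 Convergence Analysis

We first recall a fact that goes back to Coxeter [6].

**Lemma 2.1.** *If $K$ has no obtuse dihedral angle, then $a_i\cdot a_j\le0$ for all $i\ne j$.*

*Proof.* The case $n=1$ is trivial. Otherwise take $y$ in the relative interior of $F_j$. Its projection onto the hyperplane of $F_i$ is $y'=y-ta_i$ with $t>0$. If $F_l$ is adjacent to $F_i$, then $a_l\cdot y'\ge a_l\cdot y\ge b_l$. These inequalities describe $F_i$ within its hyperplane, so $y'\in K$. Hence $b_j\le a_j\cdot y'=b_j-t\,a_i\cdot a_j$. □

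In the rest of this section, the index $0$ from (2) may be present. We write $M:=(a_i\cdot a_j)_{ij}$ and $L:=\max_iM_{ii}$, and we assume

$$M_{ij}\le0\quad\text{for } i\ne j.\tag{3}$$

This holds for the iteration of [1], since $e_i\cdot e_j=0$ and $a_0\cdot e_i=-1$.

Products such as $\chi r$ and inequalities between vectors are understood componentwise. We use the weak maximum principle in the following form: for $0\le g\in L^\infty(\Omega)$, the operator $(A+g)^{-1}$ preserves non-negativity. In particular, $G:=\gamma L(A+\gamma L)^{-1}$ preserves non-negativity. Its norm on $L^2(\Omega)$ is at most

$$\rho:=\frac{\gamma L}{1+\gamma L}<1.$$

The Perron–Frobenius theorem, applied to the irreducible blocks of $LI-M$, gives each block of $M$ a positive eigenvector. Since $M$ is positive semidefinite, we obtain a vector $\xi>0$ with $M\xi\ge0$. Consequently, for $0\le\chi\le1$,

$$Q_\chi:=LI-\operatorname{diag}(\chi)M\ \text{ has non-negative entries and }\ Q_\chi\xi\le L\xi.\tag{4}$$

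**Lemma 2.2.** *Assume (3) and let $0\le\chi\le1$ be measurable. If $v_i\in V$ and $Av+\gamma\chi Mv=f$ with $0\le f_i\in L^2(\Omega)$, then $v\ge0$.*

*Proof.* Put $\zeta:=\max_i(-v_i)_+/\xi_i$. By (4),
$$(A+\gamma L)v=f+\gamma Q_\chi v\ge-\gamma L\zeta\xi.$$
Thus $v\ge-(G\zeta)\xi$, which gives $0\le\zeta\le G\zeta$. Since $\rho<1$, we conclude that $\zeta=0$. □

**Theorem 2.3.** *Assume (3). For every $\varphi,u^0\in\mathbb V$ and $\gamma>0$, there is a constant $C$ such that the iterates of (1) satisfy*
$$\|u^k-\bar u^\gamma\|_{\mathbb V}\le C\rho^k.$$
*This applies to every $K$ without obtuse dihedral angles. It also applies to the iteration [1, (16)], with $L=n$ and with $\bar u^\gamma$ the solution of the regularized problem of [1].*

*Proof.* Put $r_i^k:=b_i-a_i\cdot u^k$ and $\psi_i:=b_i-a_i\cdot\varphi$. For $k\ge1$, define the potentials $w^k:=\gamma A^{-1}(\chi^{k-1}r^k)$. Then
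$$u^k=\varphi+\sum_iw_i^ka_i,\qquad r^k=\psi-Mw^k.$$
Let $\bar r,\bar\chi,\bar w$ be the corresponding quantities for $\bar u^\gamma$, which is a fixed point of (1). Set $E^k:=\bar w-w^k$ and $v^k:=w^{k+1}-w^k$. Subtracting the equations for the potentials yields

$$AE^{k+1}+\gamma\chi^kME^{k+1}=\gamma(\bar\chi-\chi^k)\bar r\ \ge0\qquad(k\ge0),\tag{5}$$

$$Av^k+\gamma\chi^kMv^k=\gamma(\chi^k-\chi^{k-1})r^k\ \ge0\qquad(k\ge1).\tag{6}$$

The signs follow from $\bar\chi_i\bar r_i=(\bar r_i)_+$ and $\chi_i^kr_i^k=(r_i^k)_+$ for $i\ge1$. For $i=0$, both right-hand sides vanish. By Lemma 2.2, $E^k\ge0$ and $v^k\ge0$ for $k\ge1$.

Since $v^k\ge0$, (4) gives
$$\chi^kr^{k+1}=\chi^kr^k-\chi^kMv^k\ge\bar\chi r^k-Lv^k.$$
Therefore
$$(A+\gamma L)E^{k+1}\le\gamma\bar\chi(\bar r-r^k)+\gamma L(v^k+E^{k+1})=\gamma Q_{\bar\chi}E^k.$$
For $\zeta^k:=\max_iE_i^k/\xi_i$, this implies $0\le\zeta^{k+1}\le G\zeta^k$. Hence $\|E^k\|_{L^2}\le C\rho^k$.

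Finally, $|(\bar\chi-\chi^k)\bar r|\le|\bar r-r^k|=|ME^k|$. So (5) gives $\|AE^{k+1}\|_{L^2}\le C\rho^k$, and the assertion follows. □

## 3 Cycling at an Obtuse Angle

From now on, $F_1$ and $F_2$ are adjacent facets, $\nu_i:=a_i/|a_i|$, and
$$c:=\nu_1\cdot\nu_2\in(0,1).$$

**Theorem 3.1.** *Let $\Omega=(0,1)^d$ with $d\ge1$. There exist a constant $\Lambda>1$, depending only on the inequalities describing $K$, an integer $p$ with*
$$7\le p\le5+\frac{4\log(1/c)}{\log(1+c-c^2)},$$
*and functions $\varphi_\sigma\in C^\infty(\overline\Omega)^n$, $0<\sigma\le\Lambda^{-2}$, such that the following statements hold for $\varphi=\varphi_\sigma$ and every $\gamma$ with*
$$\frac\Lambda\sigma\le\gamma\le\frac1{\Lambda\sigma^2}.\tag{7}$$

1. *If $u^0$ takes values in $K$, then $\inf_{k\ge1}\|u^k-\bar u^\gamma\|_{\mathbb V}>0$, and no two consecutive iterates have the same active sets.*
2. *The same is true if $u^0=\bar u^{\gamma'}$ with $0<\gamma'\le1/(\Lambda\sigma)$.*
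3. *Iteration (1) has a periodic orbit of least period $p$.*

The construction is one-dimensional. We place narrow obstacles at geometrically increasing distances from the left end of the interval. A group of three active obstacles travels to the right, and the two potentials push each other further down at every step. When the group reaches the end of the row, one potential springs back. Only the fraction $c$ of this jump is passed to the other potential, but after enough steps that fraction suffices to restart the process.

### 3.1 Two Constraints

As long as only the first two constraints are involved, it is convenient to normalize them. For $i=1,2$, we redefine
$$r_i:=\frac{b_i-a_i\cdot u}{|a_i|},\qquad\psi_i:=\frac{b_i-a_i\cdot\varphi}{|a_i|},\qquad M:=\begin{pmatrix}1&c\\c&1\end{pmatrix},$$
and we put $\gamma_{(i)}:=\gamma|a_i|^2$. A Newton step with indicator functions $\chi=(\chi_1,\chi_2)$ then produces $u=\varphi+w_1\nu_1+w_2\nu_2$, where

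$$Aw_i=\gamma_{(i)}\chi_ir_i,\qquad r=\psi-Mw.\tag{8}$$

The next result shows that no cycle of fixed length can serve for all angles.

**Proposition 3.2.** *Let $m=2$. For any $\Omega$, $\varphi$ and $\gamma$, a non-constant periodic orbit of (1) has period $p\ge1+1/c$.*

*Proof.* The increments $v^k=w^{k+1}-w^k$ sum to zero over a period, and they do not all vanish. As in (6),
$$(A+\gamma_{(i)}\chi_i^k)v_i^k\ge-c\gamma_{(i)}\chi_i^kv_{3-i}^k.$$
Let $h:=A^{-1}\sum_{i,k}|Av_i^k|$, with the sum taken over one period. Then $Ah\ge0$ and $|v_i^k|\le h$. Let $t\ge0$ be minimal such that $v_i^k\le th$ for all $i$ and $k$. Since the increments sum to zero, $t>0$.

The displayed inequality gives $(A+\gamma_{(i)}\chi_i^k)(v_i^k+cth)\ge0$, so $v_i^k\ge-cth$. Hence
$$v_i^k=-\sum_{l\ne k}v_i^l\le(p-1)cth.$$
The minimality of $t$ yields $(p-1)c\ge1$. □

### 3.2 Point Obstacles

Let $\Omega=(0,1)$. Consider *sites* $j=1,\dots,J$, each with a type $i(j)\in\{1,2\}$, a level $\ell_j\in\mathbb R$ and the position
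$$x_j:=\varepsilon^{J+1-j},$$
where $\varepsilon>0$ is small. Fix $B\in\mathbb R^2$ and write $z:=B-Mw$.

For a set $S$ of sites, let $w^S$ and $(\lambda_j)_{j\in S}$ solve

$$Aw_i=\sum_{j\in S,\ i(j)=i}\lambda_j\delta_{x_j},\qquad z_{i(j)}(x_j)=\ell_j\quad(j\in S).\tag{9}$$

This system is uniquely solvable, because its matrix for $\lambda$ is the Gram matrix in $\mathbb V^*$ of the linearly independent functionals $\nu_{i(j)}\delta_{x_j}$. Define the *test values*
$$t_j:=\lambda_j\quad(j\in S),\qquad t_j:=z_{i(j)}(x_j)-\ell_j\quad(j\notin S).$$
We write $S\to S'$ if all $t_j$ are non-zero and $S'=\{j\mid t_j>0\}$.

Suppose that the first two sites of $S$ have different types, and call them *leading*. Let $z^\circ\in\mathbb R^2$ have as its $i$th component the level of the leading site of type $i$. The *sweep* of $S$ starts with the state $z=z^\circ$ and visits all sites from left to right. The state changes only at non-leading sites $j\in S$, where

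$$z\ \longleftarrow\ z+(\ell_j-z_{i(j)})\,Me_{i(j)}.\tag{10}$$

Thus the component $z_{i(j)}$ is set to $\ell_j$, and the other component moves by $c$ times as much. The *excess* of a site $j$ is the value of $z_{i(j)}-\ell_j$ on arrival at $j$.

**Lemma 3.3.** *For sufficiently small $\varepsilon$, the test value $t_j$ has the sign of the following number, provided that this number is non-zero:*

1. *the excess of $j$, if $j$ is not leading, whether or not $j\in S$;*
2. *minus the excess of $j'$, if $j$ is leading and $j'$ is the next site of the same type in $S$;*
3. *$(M^{-1}(B-z^\circ))_{i(j)}$, if $j$ is the only site of its type in $S$.*

*Proof.* Put $\omega_j:=w_{i(j)}(x_j)$ for $j\in S$. Away from the sites of type $i$ in $S$, we have $w_i''=w_i$, with $w_i'(0)=w_i'(1)=0$. Between consecutive such sites $j<j'$,
$$w_i(x)=\frac{\omega_j\sinh(x_{j'}-x)+\omega_{j'}\sinh(x-x_j)}{\sinh(x_{j'}-x_j)}.$$
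On the two outer intervals, $w_i$ is a multiple of $\cosh x$ or of $\cosh(1-x)$. For every site $l$, it follows that
$$w_i(x_l)=\omega_j+O(\varepsilon|\omega|),$$
where $j$ is the last site of type $i$ in $S$ with $j\le l$, or the leading site of type $i$ if there is none.

The conditions $z_{i(j)}(x_j)=\ell_j$ therefore form an $O(\varepsilon)$-perturbation of a block triangular system for $\omega$. Its first diagonal block, belonging to the leading sites, is $M$, and the remaining diagonal entries equal $1$. Forward substitution in this system is exactly the sweep. Hence $\omega$ converges as $\varepsilon\to0$, and $z(x_l)$ tends to the state on leaving $l$. This proves 1. for $j\notin S$. It also shows that, for consecutive sites $j<j'$ of the same type in $S$, the difference $\omega_{j'}-\omega_j$ tends to the excess of $j'$.

For $j\in S$ of type $i$, we have $\lambda_j=w_i'(x_j-)-w_i'(x_j+)$. Between consecutive sites $j<j'$ as above,
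$$w_i'=\frac{\omega_{j'}-\omega_j+o(1)}{x_{j'}},$$
while $w_i'=O(1)$ on the outer intervals. Since $x_{j'}/x_{j''}\to0$ for $j''>j'$, the product $x_{j'}\lambda_{j'}$ tends to the excess of $j'$. If $j$ is leading, then $x_{j'}\lambda_j$ tends to minus this excess. This completes 1. and proves 2.

In case 3., testing (9) with the constant $1$ gives $\lambda_j=\int_0^1w_i\,dx$. This has the sign of $\omega_j$, and $\omega_j\to(M^{-1}(B-z^\circ))_i$. □

### 3.3 The Cycle

For $\eta\ge0$, define

$$s_1:=c,\qquad s_2:=1,\qquad s_{k+2}:=(1-c^2)s_k+cs_{k+1}-2\eta.\tag{11}$$

Consider first $\eta=0$. Then all $s_k$ are positive, $s_2>cs_1$, and
$$s_{k+2}-cs_{k+1}=(1-c^2)s_k>0,\qquad s_{k+2}-s_k=c(s_{k+1}-cs_k)>0.$$
With $q:=1+c-c^2\in(1,1/c)$, we have $s_{k+2}\ge q\min(s_k,s_{k+1})$. By induction, $s_k\ge cq^{\lfloor(k-1)/2\rfloor}$.

Let $N\ge5$ be the smallest odd integer with $cs_N>1$. Every odd integer greater than $1+4\log(1/c)/\log q$ has these properties. Hence $p:=N+2$ satisfies the bounds in Theorem 3.1.

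By continuity, we can now fix $\eta>0$ so small that, for all subscripts up to $N+1$,

$$s_k>0,\qquad s_{k+1}>cs_k,\qquad s_{k+2}>s_k+5\eta,\qquad cs_N>1+4\eta.\tag{12}$$

We use $2N+3$ sites, ordered from left to right as
$$O_1,\ O_2,\ U,\ Y_1,\ X_2,\ Y_2,\ X_3,\ Y_3,\ \dots,\ X_N,\ Y_N,\ Z.$$
Their types and levels are as follows.

| site | type | level |
|---|---|---|
| $O_i$ | $i$ | $0$ |
| $U$ | $1$ | $1+3\eta$ |
| $X_k$ | $1$ for even $k$, $2$ for odd $k$ | $s_k+\eta$ |
| $Y_k$ | $1$ for even $k$, $2$ for odd $k$ | $s_k$ |
| $Z$ | $1$ | $1+4\eta$ |

Finally, let $B:=(1+2\eta,\ c+3c\eta)$ and
$$\begin{aligned}
T_0&:=\{O_1,O_2,U,X_2,Y_2\},\\
T_k&:=\{O_1,O_2,Y_k,X_{k+1},Y_{k+1}\}&&(k=1,2),\\
T_k&:=\{O_1,O_2,Y_k,X_{k+1},Y_{k+1},Z\}&&(3\le k\le N-1),\\
T_N&:=\{O_1,O_2,Y_N,Z\},\\
T_{N+1}&:=\{O_2,Z\}.
\end{aligned}$$

**Proposition 3.4.** *For sufficiently small $\varepsilon$,*
$$\emptyset\to T_1\to T_2\to\dots\to T_{N+1}\to T_0\to T_1.$$

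*Proof.* By (12), the sites $X_k,Y_k$ with $k\ge3$ have level greater than $1+5\eta$ if they are of type 1, and greater than $c+5\eta$ if they are of type 2. For the non-empty sets we apply Lemma 3.3.

*The empty set.* Here $w=0$ and $z\equiv B$. The sites $O_1,O_2,Y_1,X_2,Y_2$ have level strictly below the corresponding component of $B$. All other levels are strictly above it. Hence $\emptyset\to T_1$.

*The sets $T_k$ with $1\le k\le N-1$.* We have $z^\circ=0$, so every non-leading site up to and including $Y_k$ has negative excess. Let $i$ be the type of $Y_k$ and $i'$ the other type. After $Y_k$, the state is $z_i=s_k$, $z_{i'}=cs_k$. Thus $X_{k+1}$ has the negative excess $cs_k-s_{k+1}-\eta$. The successors of the two leading sites are $Y_k$ and $X_{k+1}$, so $O_1$ and $O_2$ are kept.

The excess of $Y_{k+1}$ is $\eta>0$. After this site,
$$z_{i'}=s_{k+1},\qquad z_i=s_k+c(s_{k+1}-cs_k)=s_{k+2}+2\eta.$$
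If $k+2\le N$, the sites $X_{k+2}$ and $Y_{k+2}$ therefore have excesses $\eta$ and $2\eta$. All $X_l,Y_l$ with $l\ge k+3$ have negative excess by (12). On arrival at $Z$, we have $z_1=1$ if $k=1$, and $z_1\ge s_4>1+4\eta$ if $k\ge2$. This proves $T_k\to T_{k+1}$.

*The set $T_N$.* Again $z^\circ=0$, and all non-leading sites up to and including $Y_N$ have negative excess. Since $Y_N$ has type 2, the site $O_2$ is kept. The state on arrival at $Z$ is $(cs_N,s_N)$, so $Z$ has positive excess by (12). As $Z$ is the successor of $O_1$, the site $O_1$ is dropped. Hence $T_N\to T_{N+1}$.

*The set $T_{N+1}$.* Both sites are leading, and the state is constantly $z^\circ=(1+4\eta,0)$. Among the other sites, $O_1,U,X_2,Y_2$ have positive excess and the rest have negative excess. Moreover,
$$(1-c^2)M^{-1}(B-z^\circ)=(-2\eta-cB_2,\ B_2+2c\eta).$$
So $Z$ is dropped and $O_2$ is kept, which gives $T_{N+1}\to T_0$.

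*The set $T_0$.* We have $z^\circ=0$. The site $U$ has negative excess, so $O_1$ is kept. After $U$, the state is $(1+3\eta,\ c+3c\eta)$. The sites $Y_1,X_2,Y_2$ have excesses $3c\eta$, $2\eta$ and $\eta$. After $Y_2$, the state is $(1,c)$, so all later sites have negative excess. Finally, $O_2$ is the only site of type 2 in $T_0$, and it is kept because $B_2-cB_1=c\eta>0$. Hence $T_0\to T_1$. □

### 3.4 Smooth Data and Finite Penalty Parameters

Fix $\varepsilon$ as in Proposition 3.4, and let $\mathcal T:=\{\emptyset,T_0,\dots,T_{N+1}\}$. The numbers $g_j:=B_{i(j)}-\ell_j$ are the test values of $\emptyset$, so they are non-zero. Choose $R$ such that
$$|g_j|\le R-2\ \text{ for all } j,\qquad\|Mw^S\|_\infty\le R-2\ \text{ for all } S\in\mathcal T.$$
Here $\|\cdot\|_\infty$ denotes the supremum over points and components.

For small $\sigma>0$, the *core* of site $j$ is $I_j:=[x_j-\sigma/2,\ x_j+\sigma/2]$. Its *ramps* are the two adjoining closed intervals of length $\sigma^2$. Choose $\psi_1,\psi_2\in C^\infty([0,1])$ with the following properties:

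- $\psi_i=g_j$ on the core of each site $j$ of type $i$;
- $\psi_i=-R$ outside the cores and ramps of the sites of type $i$;
- on each ramp of such a site $j$, the function $\psi_i$ is monotone, and $|\psi_i'|\ge1/\sigma$ wherever $-R+1\le\psi_i\le g_j-\sigma^2$.

Such functions are obtained by rounding the corners of piecewise linear ones.

We say that a pair of indicator functions $\chi$ has *pattern* $S$ if each $\chi_i$ equals $1$ on the cores of the sites of type $i$ in $S$ and vanishes outside the cores and ramps of these sites. Its values on their ramps are unrestricted.

**Lemma 3.5.** *For sufficiently large $\Lambda$, the following holds. Assume (7), let $S\in\mathcal T$ with $S\to S'$, and let $\chi$ have pattern $S$. Then the solution of (8) satisfies:*

1. *$\|r\|_\infty\le2R$;*
2. *$r_i\ge\sigma$ on the cores of the sites of type $i$ in $S'$, and $r_i\le-\sigma$ outside the cores and ramps of these sites;*
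3. *$r_i$ has exactly one zero on each ramp of these sites.*

*Proof.* It suffices to consider a sequence of triples $(\sigma,\gamma,\chi)$ with a fixed pattern $S$ and
$$\gamma\sigma\to\infty,\qquad\gamma\sigma^2\to0,$$
and to prove 1.–3. along a subsequence. Note that $\sigma\to0$. The constants below are uniform along the sequence.

The solution $w$ of (8) minimizes
$$\tfrac12\langle Aw,Mw\rangle+\tfrac12\sum_i\gamma_{(i)}\int_0^1\chi_i\,(\psi-Mw)_i^2\,dx.$$
Compare it with a fixed smooth $\hat w$ satisfying $(M\hat w)_{i(j)}=g_j$ near each $x_j$. Only the ramps contribute to the penalty term of $\hat w$, and their contribution is $O(\gamma\sigma^2)$. Thus $w$ is bounded in $V^2$, and $r$ is uniformly bounded.

Put $\mu_i:=\gamma_{(i)}\chi_ir_i=Aw_i$. The ramps contribute $O(\gamma\sigma^2)$ to $\|\mu\|_{L^1}$. Testing with a fixed cut-off function around $x_j$ shows that $m_j:=\int_{I_j}\mu_{i(j)}\,dx$ is bounded. For $j\in S$ of type $i$, the function $\psi_i$ is constant on $I_j$, so

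$$|\gamma_{(i)}\sigma\,r_i(x)-m_j|\le2\gamma_{(i)}\sigma^2\|w'\|_\infty\qquad(x\in I_j).\tag{13}$$

Consequently $\|\mu\|_{L^1}\le C+C\gamma\sigma^2\|w'\|_\infty$. On the other hand, $w_i'(x)=\int_0^x(w_i-\mu_i)$ gives $\|w'\|_\infty\le C+\|\mu\|_{L^1}$. Since $\gamma\sigma^2\to0$, both $\|w'\|_\infty$ and $\|\mu\|_{L^1}$ are bounded.

Pass to a subsequence along which $w$ converges uniformly and weakly in $V^2$, and $m_j\to\lambda_j$. Then $\mu_i$ converges weakly as a measure to the right-hand side of the first equation in (9). By (13) and $\gamma\sigma\to\infty$, we have $r_{i(j)}\to0$ on $I_j$ for $j\in S$. Hence the limit solves (9) and equals $w^S$. Uniformly on $I_j$, with $i=i(j)$, we obtain
$$\gamma_{(i)}\sigma\,r_i\to t_j\quad(j\in S),\qquad r_i\to t_j\quad(j\notin S).$$
In both cases, $r_i$ eventually has the sign of $t_j$ on $I_j$, and $\min_{I_j}|r_i|/\sigma\to\infty$.

The choice of $R$ now gives 1. It also gives $r_i\le-1/2$ wherever $\psi_i\le-R+1$. On a ramp of site $j$, with $\hat x$ the adjoining endpoint of the core,
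$$r_i(x)=r_i(\hat x)+(\psi_i(x)-g_j)+O(\sigma^2).$$
If $t_j<0$, this is at most $-\sigma$ on the whole ramp, which completes 2.

If $t_j>0$, then $r_i$ changes sign on the ramp. It can vanish only on the subinterval where $-R+1\le\psi_i\le g_j-\sigma^2$. There it is strictly monotone, because $|\psi_i'|\ge1/\sigma$ and $w'$ is bounded. This proves 3. □

*Proof of Theorem 3.1.* Choose $y_0$ in the relative interior of $F_1\cap F_2$. All inequalities other than the first two are strict at $y_0$. For $r\in\mathbb R^2$, put
$$\Phi(r):=y_0-\kappa\sum_{i=1}^2(M^{-1}r)_i\,\nu_i.$$
We fix $\kappa>0$ so small that these other inequalities remain strict whenever $|r|_\infty\le2R$. For $i=1,2$, we have $b_i-a_i\cdot\Phi(r)=\kappa|a_i|r_i$.

Define $\varphi_\sigma:=\Phi(\psi)$, regarded as a function of the first coordinate on $(0,1)^d$. By uniqueness, the solutions of (P$_\gamma$) depend on this coordinate only. So does the result of any Newton step whose indicator functions have this property. We may therefore take $d=1$. If only the first two constraints are active, a Newton step produces $\Phi(r)$ with $r$ from (8), since the factor $\kappa$ cancels.

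For $S'\in\{T_0,\dots,T_{N+1}\}$, let $\mathcal U(S')$ consist of all $\Phi(r)$ such that $r\in V^2$ satisfies statements 1. and 2. of Lemma 3.5. These sets are closed in $\mathbb V$ and pairwise disjoint. A function in $\mathcal U(S')$ violates only the first two constraints, and its active sets have pattern $S'$.

By Lemma 3.5, the Newton map sends each of these sets into the next one in the cycle of Proposition 3.4. Their union thus contains no fixed point, and so it has positive distance from $\bar u^\gamma$. A starting point with values in $K$ has pattern $\emptyset$, so $u^1\in\mathcal U(T_1)$. This proves 1.

For 2., comparison with $\varphi_\sigma$ in the regularized problem gives

$$\|\bar u^{\gamma'}-\varphi_\sigma\|_\infty^2\le C\|\bar u^{\gamma'}-\varphi_\sigma\|_{\mathbb V}^2\le C\gamma'\beta(\varphi_\sigma)\le C\gamma'\sigma.\tag{14}$$

The right-hand side is at most $C/\Lambda$. After enlarging $\Lambda$, only the first two constraints are violated by $\bar u^{\gamma'}$, and
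$$\Big|\frac{b_i-a_i\cdot\bar u^{\gamma'}}{\kappa|a_i|}-\psi_i\Big|<\min_j|g_j|,\qquad i=1,2.$$
Since $g_j>0$ exactly for $j\in T_1$, the active sets of $\bar u^{\gamma'}$ have pattern $T_1$. Hence $u^1\in\mathcal U(T_2)$, which proves 2.

For 3., let $\mathcal C(S)$ be the Cartesian product of the ramps of the sites in $S$. A point of $\mathcal C(S)$ specifies an interval around each of the corresponding cores, and hence a $\chi$ with pattern $S$. By Lemma 3.5, one Newton step induces a map $\mathcal C(S)\to\mathcal C(S')$, given by the zeros of $r$.

This map is continuous, because $r\in C([0,1])^2$ depends continuously on $\chi\in L^1(0,1)^2$ and the zeros are unique. Composing the $p$ maps around the cycle gives a continuous self-map of the box $\mathcal C(T_1)$. Brouwer's theorem yields a periodic orbit. Its least period is $p$, since the $p$ patterns are distinct. □

Theorems 2.3 and 3.1 together give the characterization.

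**Corollary 3.6.** *For every $d\ge1$, the following are equivalent:*

1. *$K$ has no obtuse dihedral angle.*
2. *Iteration (1) converges to $\bar u^\gamma$ for all bounded Lipschitz domains $\Omega\subset\mathbb R^d$, all $\varphi,u^0\in\mathbb V$ and all $\gamma>0$.*
3. *On $\Omega=(0,1)^d$, for every smooth $\varphi$ and every $\gamma>0$, iteration (1) converges to $\bar u^\gamma$ from at least one starting point with values in $K$.*

For a wedge, Proposition 3.2 and Theorem 3.1 place the shortest possible cycle length between $1+1/c$ and $(4+o(1))\,c^{-1}\log(1/c)$ as $c\downarrow0$.

**Remark 3.7** (Stability of the example). *Let $d=1$ and fix $\sigma$ and $\gamma$ satisfying (7). Uniformly in $\chi$, the result of a Newton step depends Lipschitz continuously on $\varphi\in\mathbb V$, and it is bounded in $H^2$ for $\varphi=\varphi_\sigma$. The sign conditions in Lemma 3.5 hold with a fixed margin. From a feasible start, the same sequence of patterns therefore occurs for all $\varphi$ in a $\mathbb V$-neighborhood of $\varphi_\sigma$. By Céa's lemma, it also occurs for the piecewise linear Galerkin discretization, with exact integration, on every sufficiently fine mesh.*

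## 4 Path-Following Schemes

Path-following starts the Newton iteration for $\gamma_{k+1}$ at $\bar u^{\gamma_k}$. In [1, Section 4], a rational model is fitted to the optimal value function, and $\gamma_{k+1}$ is determined from a null sequence $(\tau_k)$. Inserting the fitted constants into [1, (21)] gives

$$\gamma_{k+1}=\frac{\gamma_k+E_k}{\tau_k}-E_k,\qquad E_k:=\frac{2\gamma_k^2\,\beta(\bar u^{\gamma_k})}{\|\bar u^{\gamma_k}-\varphi\|_{\mathbb V}^2}.\tag{15}$$

This rule makes sense for every $K$ when $\varphi$ is infeasible. At an obtuse angle, it can lead directly into the cycle.

**Theorem 4.1.** *Let $K$ have an obtuse dihedral angle, let $\Omega=(0,1)^d$, and let $\Lambda$ be as in Theorem 3.1.*

1. *If $\gamma'>0$ and $\gamma\ge\max(\Lambda^2\gamma',\Lambda^3)$, there is a smooth $\varphi$ for which (1), started at $\bar u^{\gamma'}$, stays at a positive distance from $\bar u^\gamma$. In particular, every prescribed increasing sequence $(\gamma_k)$ with unbounded ratios $\gamma_{k+1}/\gamma_k$ fails for some smooth datum.*
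2. *There is $\tau_*>0$ with the following property. For every $\gamma_1>0$ and $\tau_1\in(0,\tau_*)$, there is a smooth $\varphi$ such that (1), with $\gamma=\gamma_2$ from (15) and $u^0=\bar u^{\gamma_1}$, stays at a positive distance from $\bar u^{\gamma_2}$.*

*Proof.* For 1., take $\sigma:=\Lambda/\gamma$. Then $\sigma\le\Lambda^{-2}$, condition (7) holds, and $\gamma'\le1/(\Lambda\sigma)$. So statement 2. of Theorem 3.1 applies.

For 2., fix $\gamma_1$, take $\varphi=\varphi_\sigma$ and let $\sigma\to0$. As before, we may assume $d=1$. By (14), $\bar u^{\gamma_1}-\varphi_\sigma\to0$ uniformly. Hence, for $i=1,2$, the violation $(b_i-a_i\cdot\bar u^{\gamma_1})_+$ equals $\kappa|a_i|(g_j)_++o(1)$ on the core of each site $j$ of type $i$. It is bounded on the ramps and vanishes elsewhere. The other constraints are satisfied. Therefore $\beta(\bar u^{\gamma_1})/\sigma$ has a positive limit independent of $\gamma_1$.

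The optimality condition and the embedding $V\subset C^{0,1/2}([0,1])$ give
$$\frac{A(\bar u^{\gamma_1}-\varphi_\sigma)}{\gamma_1\sigma}\ \to\ \kappa\sum_{j\in T_1}g_j\,|a_{i(j)}|\,a_{i(j)}\,\delta_{x_j}\ne0\quad\text{in }\mathbb V^*.$$
Thus $\sigma E_1\to E_*$ for a constant $E_*\in(0,\infty)$ independent of $\gamma_1$, and
$$\sigma\gamma_2\to E_*(1/\tau_1-1).$$
This limit exceeds $\Lambda$ if $\tau_1<\tau_*:=E_*/(E_*+\Lambda)$. For small $\sigma$, the parameter $\gamma_2$ then satisfies (7), while $\gamma_1\le1/(\Lambda\sigma)$. Statement 2. of Theorem 3.1 applies again. □

The inner loop in [1] stops when the active sets repeat in consecutive steps or when the $\mathbb V^*$-norm of the residual falls below a tolerance. In our example, the first event never occurs. By strong convexity, the residual is at least $\|u^k-\bar u^\gamma\|_{\mathbb V}$. The second event therefore does not occur either, once the tolerance is sufficiently small.

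## 5 Applications to Multiphase Constraints

In this section, the equality $\mathbf 1^\top u=1$ is imposed exactly. We regard $K$ as a full-dimensional polyhedron in that hyperplane and use orthonormal coordinates there.

### 5.1 An Upper Bound on One Phase

For the Gibbs simplex with $n\ge3$ phases, the normals within the hyperplane are $e_i-\mathbf 1/n$. Their mutual inner products equal $-1/n$, so the method converges globally.

Now add the single constraint $u_1\le\vartheta$ with $0<\vartheta<1$. The new facet is adjacent to $\{u_2=0\}$, and the two unit normals have inner product
$$c=\frac1{n-1}>0.$$
By Corollary 3.6, global convergence is lost for every $n\ge3$ and every such $\vartheta$. For three phases, the recursion (11) gives $N=9$ and a cycle of length $11$. The angle tends to $\pi/2$ as $n\to\infty$, so this example uses Theorem 3.1 for arbitrarily small $c$.

### 5.2 Three Phases with Unequal Surface Tensions

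Three-phase models with surface tensions $\varsigma_{ij}>0$ weight the $i$th phase by
$$\alpha_i:=\varsigma_{ij}+\varsigma_{ik}-\varsigma_{jk},\qquad\{i,j,k\}=\{1,2,3\};$$
see [5]. Consider the projection onto the Gibbs triangle with respect to $\sum_i\alpha_i\|u_i-\varphi_i\|_V^2$, where $\mathbf 1^\top\varphi=1$.

In the coordinates $(u_1,u_2)$, the underlying quadratic form has the matrix
$$\begin{pmatrix}\alpha_1+\alpha_3&\alpha_3\\\alpha_3&\alpha_2+\alpha_3\end{pmatrix}.$$
It is positive definite exactly when $D:=\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3>0$, which we assume. Inverting this matrix and permuting the indices shows that the normals of $u_i\ge0$ and $u_j\ge0$ have inner product $-\alpha_k/D$.

By Corollary 3.6, the Newton method converges globally for all data if and only if
$$\varsigma_{ij}\le\varsigma_{ik}+\varsigma_{jk}\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
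Global convergence thus fails precisely in the regime known as total spreading, although the projection problem remains strongly convex there.

## 6 Summary

The semismooth Newton iteration of [1] for the Gibbs simplex converges from every starting point, for every number of phases and every penalty parameter. Among full-dimensional polyhedra with one penalty term per facet, this property extends exactly to those without an obtuse dihedral angle. Any obtuse angle admits cycles with smooth data, already in one space dimension, and aggressive path-following does not prevent them.

The examples concern full Newton steps, and their data depend on the range of penalty parameters. We do not know whether the logarithmic gap between the two bounds on the shortest cycle can be closed.

## References

[1] L. Adam, M. Hintermüller, and T. M. Surowiec. A semismooth Newton method with analytical path-following for the $H^1$-projection onto the Gibbs simplex. WIAS Preprint 2340, 2016.

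[2] I. Ben Gharbia and J. C. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.

[3] L. Blank, H. Garcke, L. Sarbu, and V. Styles. Nonlocal Allen–Cahn systems: analysis and a primal–dual active set method. *IMA Journal of Numerical Analysis*, 33:1126–1155, 2013.

[4] O. Bokanowski, S. Maroso, and H. Zidani. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47:3001–3026, 2009.

[5] F. Boyer and C. Lapuerta. Study of a three component Cahn–Hilliard flow model. *ESAIM: Mathematical Modelling and Numerical Analysis*, 40:653–687, 2006.

[6] H. S. M. Coxeter. Discrete groups generated by reflections. *Annals of Mathematics*, 35:588–621, 1934.

[7] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale strictly convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.

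[8] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13:865–888, 2002.

[9] M. Hintermüller and K. Kunisch. Path-following methods for a class of constrained minimization problems in function space. *SIAM Journal on Optimization*, 17:159–187, 2006.

[10] K. Ito and K. Kunisch. Semi-smooth Newton methods for variational inequalities of the first kind. *ESAIM: Mathematical Modelling and Numerical Analysis*, 37:41–62, 2003.

[11] J.-S. Pang. Hidden Z-matrices with positive principal minors. *Linear Algebra and its Applications*, 23:201–215, 1979.

[12] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[13] C. Reisinger and Y. Zhang. A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates. arXiv:1808.04747, 2018.

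[14] J. van der Wal. Discounted Markov games: generalized policy iteration method. *Journal of Optimization Theory and Applications*, 25:125–138, 1978.
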